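# A Phase Transition for Ultra High-dimensional Multivariate Posteriors under Shrinkage Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse multivariate regression is often fitted with a global-local shrinkage prior on the rows of the coefficient matrix and an Inverse-Wishart prior on the error covariance. We determine how many responses this model can support. With $n$ observations, $p$ Gaussian predictors, $q$ responses and the default Inverse-Wishart prior, there is a sharp threshold at $q^{3/2}\log q=2(\sqrt\alpha-1)n\sqrt{\log p}$, where $\alpha$ measures the global shrinkage. Below it, the posterior discards every null predictor and contracts at nearly the oracle rate. Above it, null predictors absorb the noise, the prediction error diverges, and almost all eigenvalues of the covariance collapse to zero, although $q/n\to0$. For more general Inverse-Wishart priors we find the phase boundary and the factor by which the covariance is underestimated. For the worst fixed design, the threshold is $q^2\log q\simeq n\log p$. Neither a hyperprior on the global parameter nor prior independence of coefficients and covariance prevents the failure. A sufficiently large Inverse-Wishart scale matrix does.

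## 1. Introduction

Genomic and imaging studies often regress many correlated responses on far more predictors than there are observations. The usual assumption is that few rows of the coefficient matrix are nonzero. Penalized estimators for this problem are well understood [12]. Bayesian methods also provide a posterior for the error covariance, usually through a conjugate Inverse-Wishart prior. Brown et al. [3] combined that prior with variable selection, and Bai and Ghosh [1] combined it with global-local shrinkage in their MBSP model.

Zhang and Ghosh [21], building on Song and Liang [17], proved joint contraction of the coefficients and the covariance in the MBSP model. Their theorem requires $q\lesssim\log p$ and $q^2\log n\prec n$. The second restriction also appears in the spike-and-slab theory of Ning et al. [14]. When there are few predictors, however, $q\prec n$ suffices for Inverse-Wishart priors and their scale mixtures [9, 16]. It is natural to guess that sufficiently strong shrinkage extends this range to ultra high dimensions.

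Zhang and Ghosh close with two concerns: the limited growth of $q$, and the possibility that their scale-invariant prior underestimates the error. For one response, Moran et al. [13] showed that conjugate continuous priors can do so, and advised making coefficients and variance independent a priori. Fan et al. [7] studied the downward bias caused by spurious predictors. Wakayama [19] recently characterized, for orthogonal designs, when such a bias makes the variance posterior inefficient. None of these results addresses a growing number of responses.

We show that the two concerns are aspects of one phenomenon, and that the natural guess is false. A large collection of null predictors with small coefficients can imitate Gaussian noise. The data therefore resist a reduction in the scale of the covariance with a log-penalty of order only $n\sqrt{q\log p}$, instead of $nq$. A proper Inverse-Wishart prior has more than $q-1$ degrees of freedom, so its preference between two scales is of order at least $q^2$. The two quantities meet near $q=n^{2/3}$. We compute both with their constants and describe the posterior on each side of the resulting boundary. The failure occurs even for the very small global parameters required in [21].

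Section 2 states the phase transition. Section 3 treats fixed designs and possible remedies, and Section 4 discusses what remains open. Proofs and lemmas are in the Appendix.

## 2. Posterior Contraction and Collapse

### 2.1. Problem Setting

We observe
$$Y=XB_0+E\Sigma_0^{1/2},\tag{1}$$
where $X$ is $n\times p$ with columns $x_j$, and $E$ is an $n\times q$ standard Gaussian matrix independent of $X$. The nonzero rows of $B_0$ form a set $S_0$ of size $s_0$. The likelihood is Gaussian, and the prior is the extended MBSP prior of [21]:
$$B_j\mid d_j,\Sigma\overset{ind}{\sim}\mathcal N_q(0,d_j\Sigma),\qquad d_j=\tau_n\xi_j,\qquad \xi_j\overset{ind}{\sim}\pi(\xi),\qquad \Sigma\sim\mathcal{IW}_q(\nu,\Phi).\tag{2}$$
The density of $\Sigma$ is proportional to $|\Sigma|^{-(\nu+q+1)/2}e^{-\operatorname{tr}(\Phi\Sigma^{-1})/2}$. Everything except the mixing density $\pi(\xi)$ may depend on $n$.

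### 2.2. Notations

The relations $a_n\lesssim b_n$ and $a_n\prec b_n$ stand for $a_n=O(b_n)$ and $a_n=o(b_n)$, and $a_n\simeq b_n$ means $a_n\lesssim b_n\lesssim a_n$. Positive constants $c,C$ may change from line to line. We use $\|\cdot\|$, $\|\cdot\|_F$ and $|\cdot|$ for the spectral norm, Frobenius norm and determinant, and $\preceq$ for the positive semidefinite order. The projection onto the columns of $X_S$ is $P_S$. The posterior *concentrates on* an event if the posterior probability of that event tends to one in probability.

### 2.3. Conditions for Posterior Contraction

**Assumption 1.** Dimensions and signal: $\log n\prec\log p\prec q$, $\ \|B_0\Sigma_0^{-1/2}\|_F\le n^C$, and
$$\epsilon_n:=\sqrt{(s_0\vee1)\,q\log n/n}\to0 .$$

**Assumption 2.** Shrinkage prior: for constants $a>0$ and $\alpha>a\vee1$, we have $\pi(\xi)=\xi^{-a-1+o(1)}$ as $\xi\to\infty$, and $\tau_n=p^{-\alpha/a+o(1)}$.

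**Assumption 3.** Covariance prior: $q-1<\nu\lesssim q$, the ratio of the extreme eigenvalues of $\Sigma_0^{-1}\Phi$ is bounded, and
$$\rho_n:=\frac{\operatorname{tr}(\Sigma_0^{-1}\Phi)}{\nu q}\in[n^{-C},C].$$

**Remark 2.1.** Assumption 2 covers the horseshoe ($a=1/2$), horseshoe+, Student's $t$, TPBN and generalized double Pareto priors. Every $\alpha>1+2a$ meets the requirement on $\tau_n$ in Theorem 3 of [21]. The number $\rho_n$ compares the prior guess $\Phi/\nu$ with the truth. No minimal signal strength is assumed.

The phase is determined by $\rho_n$ and
$$\omega_n=\frac{2(\sqrt\alpha-1)\,n\sqrt{q\log p}}{\nu q}.$$
Put $\ell_n=\log(e+1/\rho_n)$ and
$$g(\kappa)=\log\frac1\kappa-\rho\Big(\frac1\kappa-1\Big),\qquad \omega_c(\rho)=\sup_{0<\kappa<1}\frac{g(\kappa)}{1-\kappa}.\tag{3}$$
The ratio in (3) equals $\sum_{i\ge0}(\frac1{i+1}-\rho)(1-\kappa)^i$. Hence $\omega_c(\rho)\ge1-\rho$, with equality when $\rho\ge1/2$. Since $\log(1/\kappa)/(1-\kappa)-\log(1/\kappa)\in[0,1]$, we also have $\log(1/\rho)-1\le\omega_c(\rho)\le\log(1/\rho)$ for $\rho\le1$.

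**Theorem 1.** *Let $X$ have independent $\mathcal N(0,1)$ entries and let Assumptions 1–3 hold. Suppose*
$$\liminf\ \{\omega_n-\omega_c(\rho_n)\}/\ell_n>0.$$
*Then for every fixed $K$ there is a constant $M_0$ such that the posterior concentrates on*
$$\|(B-B_0)\Sigma_0^{-1/2}\|_F+n^{-1/2}\|X(B-B_0)\Sigma_0^{-1/2}\|_F\le M_0\epsilon_n,\qquad \|B_{S_0^c}\Sigma_0^{-1/2}\|_F\le n^{-K},$$
$$\|\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}-I\|\le M_0\big(\sqrt{q/n}+\epsilon_n^2\big).\tag{4}$$

**Remark 2.2.** Least squares on the true support has error of order $\sqrt{s_0q/n}$, so the rate for $B$ is within $\sqrt{\log n}$ of the oracle rate. The term $\sqrt{q^2\log n/n}$ in [21] is absent from both bounds.

### 2.4. Posterior Collapse

**Theorem 2.** *Let $X$ have independent $\mathcal N(0,1)$ entries and let Assumptions 1–3 hold. Suppose*
$$\limsup\ \{\omega_n-\omega_c(\rho_n)\}/\ell_n<0.$$
*Then*
$$\kappa_n=\frac{2\rho_n}{1+\sqrt{1-4\omega_n\rho_n}}$$
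*is well defined for large $n$, and $\limsup\kappa_n<1$. For every $\eta>0$, the posterior concentrates on the event that at least $(1-\eta)q$ eigenvalues of $\Sigma_0^{-1}\Sigma$ lie in $[\kappa_n^{1+\eta},\kappa_n^{1-\eta}]$ and*
$$n^{-1}\|X(B-B_0)\Sigma_0^{-1/2}\|_F^2\ge cq .$$

**Remark 2.3.** If $\rho_n$ stays away from zero, all but $o(q)$ eigenvalues equal $\kappa_n+o(1)$. In this sense the posterior learns the shape of $\Sigma_0$ and multiplies it by the wrong constant. For fixed $\rho\in[1/2,1)$, this constant leaves 1 continuously as $\omega$ crosses $\omega_c$. For $\rho<1/2$, it jumps from 1 to a value below $2\rho$.

We speak of the *default prior* when $\Phi=I$, $\nu/q\to1$, and the eigenvalues of $\Sigma_0$ are bounded away from zero and infinity. Then $\rho_n\simeq1/q$ and $\omega_c(\rho_n)\sim\ell_n\sim\log q$, which gives the following result.

**Corollary 1.** *Under a Gaussian design, Assumptions 1–3 and the default prior, let*
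$$r_n=\frac{q^{3/2}\log q}{2(\sqrt\alpha-1)\,n\sqrt{\log p}}.$$
*If $\limsup r_n<1$, the conclusions of Theorem 1 hold. If $\liminf r_n>1$, then under the posterior all but $o(q)$ eigenvalues of $\Sigma$ are $q^{-1+o(1)}$, and the prediction error diverges.*

We outline where the constants come from. Let $D=\operatorname{diag}(d)$, $V=I_n+XDX^T$ and $W=V^{-1}$. Integrating out $B$ and $\Sigma$ leaves the likelihood
$$m(d)=|V|^{-q/2}\,|\Phi+Y^TWY|^{-(n+\nu)/2}.\tag{5}$$
Give $k\succ n$ null predictors the scale $t/(n\kappa)$, where $kt=n(1-\kappa)$. Then $V\approx I/\kappa$, and $\Sigma\approx\kappa\Sigma_0$ fits the data. Each predictor costs $\alpha\log p$ in log prior mass and $qt^2/4$ in fit. It earns back $t\sqrt{q\log p}$ if it is among those most correlated with the noise. At the best $t$, the total cost is $\frac{\nu q}2\omega_n(1-\kappa)$. The Inverse-Wishart prior contributes $\frac{\nu q}2g(\kappa)$, and $\kappa_n$ maximizes the difference.

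The main work is to prove that no configuration of scales does better. The proof has three ingredients:

1. a sharp fractional moment bound for the matrix angular central Gaussian density of Chikuse [5];
2. a bound, uniform over all scales, on how closely $XDX^T$ can approach a multiple of the identity;
3. a leave-one-predictor-out argument that eliminates the remaining false predictors.

Summing fractional powers is a familiar device in Bayesian asymptotics [20], and our exponent plays the role of the freezing temperature in the random energy model [6]. The optimal number of predictors, $k\simeq n\sqrt{q/\log p}$, also appears in support recovery from multiple measurements [15].

## 3. Fixed Designs and Modified Priors

Some designs imitate noise much more cheaply than a Gaussian one.

**Theorem 3.** *Let Assumptions 1–3 hold, and let $X$ be deterministic with $\max_j\|x_j\|^2\le2n$ and $X_{S_0}^TX_{S_0}\succeq I$.*

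*(i) If $\liminf\rho_n>1$, the posterior concentrates on (4).*

*(ii) For the default prior, the same is true if $\limsup q^2\log q/(2n\log p)<\alpha-1$.*

*(iii) For the default prior, suppose that $B_0=0$, that $X$ contains $n$ orthogonal columns of length $\sqrt n$, and that $\liminf q^2\log q/(2n\log p)>\alpha$. Then the posterior concentrates on $|\Sigma_0^{-1}\Sigma|^{1/q}\le q^{-c}$.*

**Remark 3.1.** Append columns of independent random signs to a Hadamard matrix. With high probability all column correlations are $O(\sqrt{\log p/n})$, so the design assumptions of [21] hold. By (iii), a quadratic restriction on $q$ is unavoidable under those design assumptions.

**Remark 3.2.** Part (i) gives a remedy that leaves the Gibbs sampler unchanged. If $\Sigma_0$ has eigenvalues in $[b_1,b_2]$, take $\Phi=2\nu b_2I$. Then (4) holds throughout the range of Assumption 1. For Gaussian designs, all of Theorem 1 holds.

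Two other natural remedies fail.

**Theorem 4.** *Let $X$ be Gaussian, $B_0=0$, $\Sigma_0=\Phi=I$ and $\nu=q+2$. Let Assumptions 1 and 2 hold, with $q^{3/2}\log q\succ n\sqrt{\log p}$. The posterior concentrates on $\lambda_{\min}(\Sigma)\le q^{-c}$ after either of the following changes to (2).*

*(i) The global parameter has a hyperprior giving mass at least $e^{-n}$ to $[\tau_n,2\tau_n]$, as a half-Cauchy prior on its square root does.*

*(ii) The rows have prior $B_j\mid d_j\sim\mathcal N_q(0,d_jI)$, independently of $\Sigma$.*

## 4. Conclusion and Future Work

The extended MBSP posterior has a sharp capacity for responses. Under the default prior this capacity can be far below the sample size, and crossing it replaces nearly oracle performance by collapse. The cause is that null predictors make the scale of $\Sigma$ weakly identified, so that an apparently vague covariance prior determines it.

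Our constants require $\log p\succ\log n$, and we have not determined them for polynomial $p$. We also leave open the critical window, the extreme eigenvalues in the collapsed phase, and the exact threshold for correlated Gaussian designs.

## Appendix

### Conventions

By equivariance, we may replace $\Phi$ by $\Sigma_0^{-1/2}\Phi\Sigma_0^{-1/2}$ and assume $\Sigma_0=I$. We drop the subscript from $\rho_n,\omega_n,\ell_n$, and also write $\pi$ for the prior law of $d$. Set
$$\theta=\alpha^{-1/2},\quad \beta=2\sqrt{\alpha\log p/q},\quad N=(\sqrt\alpha-1)n\sqrt{q\log p}=\omega\nu q/2,\quad Q=\nu q\ell,\quad \delta=n^{-K_1},$$
where $K_1\ge6$ is fixed. Then $\beta\to0$, $\nu\ell\prec n$ and $n\prec N$. Statements about the data hold with probability tending to one, and error terms are uniform in $d$.

We use eigenvalue interlacing, Mirsky's inequality for singular values [4], Gaussian concentration for Lipschitz functions [2], and two further facts.

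**(F1)** The singular values of an $m\times r$ standard Gaussian matrix lie in $\sqrt m\pm(\sqrt r+t)$ with probability at least $1-2e^{-t^2/2}$. The same holds, with other constants, for independent isotropic sub-Gaussian rows [18].

**(F2)** For standard Gaussian $x$ and symmetric $H$, the probability that $x^THx-\operatorname{tr}H>2\|H\|_F\sqrt t+2\|H\|t$ is at most $e^{-t}$. The last term may be omitted if $H\preceq0$ [2, 11]. Applying this on a $1/4$-net of the sphere gives, for independent $x_j\sim\mathcal N_n(0,I)$ and $c_j\ge0$, with probability at least $1-2e^{-n}$,
$$\Big\|\frac1n\sum_jc_j(x_jx_j^T-I)\Big\|\le C\Big\{\Big(\frac1n\sum_jc_j^2\Big)^{1/2}+\max_jc_j\Big\}.\tag{6}$$

Conjugacy gives
$$\Sigma\mid d,Y\sim\mathcal{IW}(n+\nu,\Phi+Y^TWY),\qquad B\mid\Sigma,d,Y\sim\mathcal{MN}(DX^TWY,\ D-DX^TWXD,\ \Sigma).\tag{7}$$
Thus $XB$ has conditional law $\mathcal{MN}((I-W)Y,I-W,\Sigma)$. By (F1), with conditional probability tending to one, $\Sigma$ lies between the matrices $(1\pm C\sqrt{q/n})(\Phi+Y^TWY)/n$.

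**The null problem.** This is the case $Y=E$, with $\max_j\|x_j\|^2\le3n$. The frame $U=Y(Y^TY)^{-1/2}$ is uniformly distributed. Put $M=U^TWU\preceq I$ and $\Psi=(Y^TY)^{-1/2}\Phi(Y^TY)^{-1/2}$. The eigenvalues of $\Psi$ are all of order $\rho\nu/n\to0$, and $n\operatorname{tr}\Psi\sim\rho\nu q$. From (5),
$$\frac{m(d)}{m(0)}=Ae^{\mathcal G},\qquad A=|V|^{-q/2}|M|^{-n/2},\qquad \mathcal G=-\frac\nu2\log|M|-\frac{n+\nu}2\log\frac{|I+\Psi M^{-1}|}{|I+\Psi|}.\tag{8}$$
For fixed $V$, the function $A$ is a probability density with respect to the law of $U$ [5], so $\mathbb EA=1$. Write $Z(\mathcal A)=\int_{\mathcal A}m(d)/m(0)\,d\pi$ and $\mathcal B=\{\sum_jd_j\le1+2/\rho\}$.

**A grid.** Round $d_j$ to zero if $d_j\le\delta$. Otherwise round it up to the next number $\delta e^{l_j\delta}$ with integer $l_j\ge1$. Let $\mathcal N$ be the set of nonzero rounded vectors, and $[d]$ the cell of vectors that round to $d$. Define
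$$T=\sum_jd_j1\{d_j\le\delta\},\qquad L(d)=\sum_{j:d_j\ne0}\log(2np\,l_j^2)\quad(d\in\mathcal N).$$
Then
$$\sum_{d\in\mathcal N}e^{-L(d)}\le(1+1/np)^p-1\to0.\tag{9}$$
If $T\le n^2\delta$, rounding changes $V$ by a factor $1+O(n^{-3})$ in the semidefinite order. This is negligible wherever we use it.

**The scale of $V$.** Let
$$\psi(y)=\log\{(1-\theta)e^{\theta y}+\theta e^{-(1-\theta)y}\},\qquad\sigma^2=\theta(1-\theta).$$
The function $\psi$ is strictly convex and 1-Lipschitz, with $\psi(y)\sim\sigma^2y^2/2$ at zero and $\psi(y)\simeq y^2\wedge|y|$. For $d\in\mathcal N$, let $v_1\ge\dots\ge v_n\ge1$ be the eigenvalues of $V$. Let $\kappa=\kappa(d)\in(0,1]$ minimize $\sum_i\psi(\log\kappa v_i)$, and set
$$y_i=\log(\kappa v_i),\qquad \Delta=\frac2{\sigma^2}\sum_i\psi(y_i).$$
Since $\sum_i\psi'(y_i)=0$ and $|\psi'(y)-\sigma^2y|\le C\psi(y)$,
$$\big|\log|V|+n\log\kappa\big|=\Big|\sum_iy_i\Big|\le C\Delta.\tag{10}$$
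We extend $L,\kappa,\Delta$ and the cost $\mathcal C$ of Lemma 5 to be constant on cells. On $[0]$ we put $\kappa=1$ and $L=\Delta=\mathcal C=0$.

Lemma 1 associates with (1) a null problem, marked by tildes, with dimensions $n-s_0$ and $p-s_0$. In the proofs of the theorems, the grid and the quantities in (8) refer to that problem. The change of dimensions multiplies $N$ by $1+o(1)$.

### Proof of Theorem 1

**Part I: The covariance matrix.** The hypothesis and $\omega_c\le C\ell$ give $\omega_c+o(\ell)\le(1-2c)\omega$ for some $c>0$. We claim that
$$\mathcal G\le(1-c)\mathcal C\quad\text{on }\mathcal N.\tag{11}$$
If $\mathcal C>C_1Q$ with $C_1$ large, this follows from Lemma 7(a). Otherwise Lemma 7(c), (3) and Lemma 5 give
$$\mathcal G\le\frac{\nu q}2\{\omega_c+o(\ell)\}(1-\kappa\vee\kappa_0)+o(\mathcal C)\le(1-2c)N(1-\kappa)+o(\mathcal C)\le(1-c)\mathcal C .$$

By Lemmas 2 and 5, (11) yields $\int e^{T/\delta+c\mathcal C}\tilde m\,d\pi\le3\tilde m(0)$, while $\tilde Z(\mathcal B)\ge1/2$. Lemma 1 then shows that the posterior concentrates on
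$$\mathcal D=\{\mathcal C+T/\delta+\operatorname{tr}R\le Cn\epsilon_n^2\}.\tag{12}$$

On $\mathcal D$, the set $S'=S_0\cup\{j:d_j>\delta\}$ satisfies $|S'|\log p\le Cn\epsilon_n^2$, because $L\le C\mathcal C$. The other columns contribute at most $2nT\le n^{-3}$ to $V$ in norm. Therefore
$$(I-W)+W_1=I-O_2\tilde WO_2^T\preceq P_{S'}+n^{-3}I.\tag{13}$$
By (F1) and a union bound, $\|P_{S'}E\|^2\le Cn\epsilon_n^2$ for all such sets. Since $Y^TWY=E^TO_2\tilde WO_2^TE+R$, we get $\|Y^TWY-E^TE\|\le Cn\epsilon_n^2$. Together with $\|\Phi\|\lesssim q$, (F1) and (7), this proves (4).

**Part II: No null scale exceeds $\delta$.** By (F1), every submatrix of $X$ with at most $Cn\epsilon_n^2/\log p$ columns has singular values $(1+o(1))\sqrt n$. On $\mathcal D$, (10) and Lemma 5 give
$$\operatorname{tr}(I-W)\le s_0+\log|\tilde V|\le s_0+1+C\mathcal C/\sqrt{q\log p}\le n/\sqrt q.$$
Moreover, by (13), both $\|(I-W)^{1/2}E\|$ and
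$$\|W^{1/2}XB_0\|=\|W_1^{1/2}XB_0\|\le\sqrt{\operatorname{tr}R}+\|W_1^{1/2}E\|$$
are $O(\sqrt n\epsilon_n)$.

Fix $j\notin S_0$. Let $d'$ be $d$ with $d_j$ replaced by zero, and let $W'\succeq W$ be the corresponding matrix. The bounds involving $I-W$ persist for $W'$. For the remaining bound, write
$$X_{S_0}^TWX_{S_0}=\{D_{S_0}+(X_{S_0}^TW_0X_{S_0})^{-1}\}^{-1},$$
where $W_0$ is $W$ evaluated at $d_{S_0}=0$. The eigenvalues of $X_{S_0}^TW_0X_{S_0}$ lie in $[n/2,2n]$ both before and after the replacement. Thus $\|W^{1/2}XB_0\|$ at most doubles.

It follows that $\|W'Y-E\|=o(\sqrt n)$ and $\|Y^TW'Y-nI\|=o(n)$. The singular value bound also gives $x_j^TW'x_j\ge n/2$. Let $P$ project onto the columns of $E$, and put $H=W'Y(\Phi+Y^TW'Y)^{-1}Y^TW'$. Using $W'^2\preceq W'$, we obtain, for a deterministic $\eta_n\to0$,
$$\|H-P\|\le\eta_n,\qquad \operatorname{tr}H\le q-(1-\eta_n)\rho\nu q/n,\qquad\operatorname{tr}(I-W')\le n/\sqrt q.\tag{14}$$
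The conditions (14) on $d'$ do not involve $x_j$.

Define
$$z=\frac{(x_j^TPx_j-q)_+}{2\sqrt{q\log p}},\qquad Z_1=\{x_j^T(H-P)x_j-\operatorname{tr}(H-P)\}_+,\qquad Z_2=\frac qn(n-x_j^TW'x_j)_+ .$$
By (F2), $\Pr(z>u)\le p^{-u^2+o(1)}$ uniformly for $0\le u\le2$. For small fixed $\eta>0$, we may therefore assume $z\le1+\eta$ for every $j\notin S_0$. Then $h=x_j^THx_j/x_j^TW'x_j$ is $o(1)$.

Since $1-\rho+o(1)\le\omega_c+o(\ell)\le(1-c)\omega$, we have
$$(1-\rho+o(1))\nu q/n\le2b\sqrt{q\log p},\qquad b=(1-c)(\sqrt\alpha-1).$$
Combining this with (14) and $n/x_j^TW'x_j\le1+2Z_2/q\le2$ gives $(n+\nu)h\le q+e_1+e_2$, where
$$e_1=2(z+b+o(1))\sqrt{q\log p},\qquad e_2=4(Z_1+Z_2).$$
With $u=1-(1+d_jx_j^TW'x_j)^{-1}\in[0,1)$, the rank-one determinant formula yields
$$\begin{aligned}\log\frac{m(d)}{m(d')}&=\frac q2\log(1-u)-\frac{n+\nu}2\log(1-uh)\\&\le(1+h)\frac{u(e_1+e_2)}2-(1-2h)\frac{qu^2}4\\&\le\{(1+\eta)(z+b)^2+\eta\}\log p+C_\eta\min(e_2^2/q,e_2)=:\log\bar r .\end{aligned}$$

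Fix $d'$ satisfying (14) and integrate over $x_j$ only. The matrices $H-P$ and $(q/n)W'$ have norm $o(1)$ and squared Frobenius norm $o(q)$. Also $Z_2\le\sqrt q+(q/n)(\operatorname{tr}W'-x_j^TW'x_j)_+$. By (F2), every fixed moment of $\exp\min(e_2^2/q,e_2)$ is eventually bounded. Hölder's inequality and the tail bound for $z$ give
$$\mathbb E[\bar r\,1\{z\le1+\eta\}]\le p^{(1+b)^2-1+C\eta}.$$

Let $\Pi_j$ be the posterior of $d'$ in the model without predictor $j$. It does not depend on $x_j$. By (17), $\int m(d)\,\pi(dd_j)\ge m(d')/2$. On the events above, Lemma 2 therefore gives
$$\Pi(\mathcal D,\ d_j>\delta\mid Y)\le p^{-\alpha+o(1)}\int_{(14)}\bar r\,1\{z\le1+\eta\}\,d\Pi_j .$$
The sum of the right sides over $j$ has expectation at most $p^{(1+b)^2-\alpha+C\eta+o(1)}$. This tends to zero for small $\eta$.

**Part III: The coefficients.** We may now take $S'=S_0$ in (13). Since $\|P_{S_0}E\|_F^2\le n\epsilon_n^2$, both $\|(I-W)E\|_F$ and $\|WXB_0\|_F\le\sqrt{\operatorname{tr}R}+\|W_1^{1/2}E\|_F$ are $O(\sqrt n\epsilon_n)$. By (7), $X(B-B_0)$ has conditional mean $(I-W)E-WXB_0$ and total variance $\operatorname{tr}(I-W)\operatorname{tr}\Sigma=o(n\epsilon_n^2)$. This proves the prediction bound.

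The row covariance of $B$ in (7) is at most $D$. Also $\|WY\|\le C\sqrt n$ and $\sum_{j\notin S_0}d_j=T\le n\delta$. Hence $B_{S_0^c}$ and $X_{S_0^c}B_{S_0^c}$ have conditional mean squared Frobenius norms at most $Cn^3\delta$. Take $K_1\ge2K+6$ and apply Markov's inequality. The bound for $B_{S_0}$ then follows from the prediction bound and $X_{S_0}^TX_{S_0}\succeq nI/2$. ∎

### Proof of Theorem 2

Here $\omega\le C\ell$, so $n\prec N\lesssim Q$. As $s_0q\log n\prec n$, this also gives $s_0\prec q$. Let $f(\kappa)=g(\kappa)-\omega(1-\kappa)$ on $(0,1]$.

**Part I: The maximum of $f$.** We show that $\limsup\kappa_n<1$, that $f(\kappa_n)\ge c\ell$, and that for $0<\eta<1$,
$$f(\kappa)\le f(\kappa_n)-c_\eta\ell\quad\text{whenever }\kappa\notin[\kappa_n^{1+\eta},\kappa_n^{1-\eta}].\tag{15}$$
It suffices to consider subsequences along which $\rho$ and $\omega/\ell$ converge.

Suppose $\rho$ has a positive limit. The function $\omega_c$ is convex, hence continuous, so the limiting $f$ is positive somewhere. We have $f(0+)=-\infty$, $f(1)=0$ and $\kappa^2f'(\kappa)=\omega\kappa^2-\kappa+\rho$. The unique maximizer is thus the smallest root of this polynomial. That root is simple and is the limit of $\kappa_n$. The claims follow by continuity.

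Suppose $\rho\to0$ and $\omega/\ell\to\gamma<1$. Then $\kappa_n\sim\rho$ and $f(\kappa_n)\sim(1-\gamma)\ell$. Below $\kappa_n^{1+\eta}$, $f$ is eventually negative. On $[\kappa_n^{1-\eta},1]$, it is bounded by the convex function $-\log\kappa-\omega(1-\kappa)$, whose endpoint values are $(1-\eta-\gamma+o(1))\ell$ and $0$. This proves the claims.

**Part II: A lower bound.** We show that
$$\log\tilde Z(\mathcal B)\ge\frac{\nu q}2f(\kappa_n)-o(Q),\tag{16}$$
omitting tildes in this part. Put $b=1-\kappa_n$, $k=\lceil bn/\beta\rceil$ and $\zeta=2(1-\eta)\sqrt{\log p/q}$. By Stirling's formula for the $\chi^2_q$ density, each column satisfies
$$q(1+\zeta)\le\|U^Tx_j\|^2\le q(1+\zeta)+1$$
with probability $p^{-(1-\eta)^2+o(1)}$. Since $k=p^{o(1)}$, there are at least $k$ such columns. Give the first $k$ of them the scale $b/(k\kappa_n)$, and give all other columns scale zero. Then
$$\kappa_nV=I+H,\qquad H=b\Big(\frac1k\sum_{\text{selected}}x_jx_j^T-I\Big).$$

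Given $U$ and the selected indices, these columns are independent and uniformly sub-Gaussian. Their components in the range of $U$ are spherically symmetric, with coordinate variance $1+O(\zeta)$. Their orthogonal components are independent standard Gaussians. As $k\succ n$, (F1) gives $\|H\|=o(1)$.

Split $H$ into blocks according to the range of $U$ and its complement. Chebyshev's inequality gives
$$\|H_{22}\|_F^2\sim b^2n^2/k,\qquad\|H_{21}\|_F^2\sim b^2nq/k,\qquad\operatorname{tr}H_{22}=O_P(1).$$
Also $\operatorname{tr}H_{11}=bq\zeta+O(1)$ and $\mathbb E\|H_{11}\|_F^2\lesssim q\zeta^2+q^2/k\prec nq/k$. Expanding $\log|I+H|$ and using $\log|F|\le\operatorname{tr}(F-I)$ with $F=U^T(I+H)^{-1}U$, we get
$$\begin{aligned}\log A&\ge\frac n2\operatorname{tr}H_{11}-\frac q2\operatorname{tr}H+(1-o(1))\frac q4\|H\|_F^2-(1+o(1))\frac n2\|HU\|_F^2\\&\ge(1-\eta-\sqrt\alpha/2)\,bn\sqrt{q\log p}-o(N).\end{aligned}$$

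The prior cost in Lemma 2(b) is $(\alpha+o(1))k\log p=(\sqrt\alpha/2+o(1))bn\sqrt{q\log p}$. Finally, $\|M/\kappa_n-I\|=o(1)$ and $\kappa_n\ge\rho$, so (8) gives $\mathcal G=\frac{\nu q}2\{g(\kappa_n)+o(1)\}$. Combining the three terms and letting $\eta\downarrow0$ proves (16).

**Part III: The posterior.** For large $C_1$, cells with $\mathcal C>C_1Q$ have $\mathcal G-\mathcal C\le0$. On the other cells, Lemmas 5 and 7 give
$$\mathcal G-\mathcal C\le\frac{\nu q}2f(\kappa\vee\kappa_0)+o(Q),\qquad f(\kappa_0)\le0.$$
Combine this with (15), (16), (19) and Lemma 1, noting that $n\epsilon_n^2\prec Q\prec n^2$. The posterior concentrates on
$$\mathcal C\le C_1Q,\qquad T\le n^2\delta,\qquad\kappa>\kappa_0,\qquad\kappa\in[\kappa_n^{1+\eta/2},\kappa_n^{1-\eta/2}].$$

On this event $\|\Psi\|=o(\kappa)$. By Lemma 7(b), all but $o(q)$ eigenvalues of $(\Phi+\tilde Y^T\tilde W\tilde Y)/n$ are $(1+o(1))\kappa$. Adding $R/n$, whose rank is at most $s_0\prec q$, preserves this property. The assertion about $\Sigma$ follows from (7).

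In particular, there is a projection $P'$ of rank $q-o(q)$ on whose range the quadratic forms of $Y^TWY/n$ and $\Sigma$ are at most $\kappa+o(1)$. Since $\Delta\le CQ/q\prec n$, we also have $\operatorname{tr}(I-W)\le(1-\kappa+o(1))n$. By (7) and Chebyshev's inequality,
$$\|(Y-XB)P'\|_F^2\le\{\kappa+\kappa(1-\kappa)+o(1)\}nq=\{1-(1-\kappa)^2+o(1)\}nq.$$
But $\|EP'\|_F^2\sim nq$ and $X(B-B_0)=E-(Y-XB)$. The triangle inequality completes the proof. ∎

### Proof of Theorem 3

The deduction of (4) from (11) in the proof of Theorem 1 did not use the distribution of $X$.

(i) We have $g(\kappa)\le(1-\rho)(1-\kappa)\le-c(1-\kappa)$ and $\ell\simeq1$. Lemma 7 gives $\mathcal G\le o(\mathcal C)$ when $\mathcal C\le C_1Q$, and $\mathcal G\le\mathcal C/2$ otherwise. Thus (11) holds.

(ii) By Lemma 7(a), $\mathcal G\le(1-2c)(\alpha-1)n\log p$ for some $c>0$. Let $d\in\mathcal N$ have $k$ nonzero entries. If $k>(1-c)n$, then $\mathcal G\le(1-c)(\alpha-1)L$. Otherwise, apply Lemma 6 to the projection $P$ onto those $k$ columns, with $t=L$, and use (9). Since $W\succeq I-P$ and $\nu q\prec n\log p$,
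$$\mathcal G\le-\frac\nu2\log|M|\le C\nu(qk+L)/n=o(L).$$
Also $\sum_{\mathcal N}e^{-L}A\le1$, by (9) and Markov's inequality. Lemma 2 now gives $\int e^{T/\delta+c'L}\tilde m\,d\pi\le3\tilde m(0)$ for some $c'>0$. So (12) holds with $L$ in place of $\mathcal C$, which suffices for (4).

(iii) Give the orthogonal columns the scale $(1/\rho-1)/n$ and the others scale zero. Then $V=I/\rho$, $A=1$ and $\mathcal G\ge\frac{\nu q}2\{\log(1/\rho)-C\}$. Lemma 2(b) gives $\log Z(\mathcal B)\ge2cq^2\log q$. Since $\int A\,d\pi$ has mean one, the posterior concentrates on $\mathcal G\ge cq^2\log q$. By (8) and $|M|\le|\Psi+M|$,
$$\mathcal G\le-\frac\nu2\log|\Psi+M|+C\nu q.$$
Hence $|\Psi+M|^{1/q}\le q^{-c}$, and (7) finishes the proof. ∎

### Proof of Theorem 4

(i) The bound (16) is uniform over global parameters in $[\tau_n,2\tau_n]$. After integration over the hyperprior, $\log Z(\mathcal B)\ge cq^2\log q$. The rest of the proof of Theorem 3(iii) applies to any prior on $d$.

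(ii) We use the standard comparison of prior mass with marginal likelihood [8]. Let $k=\lceil n/\beta\rceil$ and consider the set where
$$d_j\in[1/k,e^\delta/k]\ \ (j\le k),\qquad\sum_{j>k}d_j\le\delta,\qquad\Sigma^{-1}\succeq qI.$$
Translating the Wishart integral by $qI$ shows that the last condition has prior probability at least $e^{-q^2/2}$. As in Lemma 2(b), the whole set has mass at least $e^{-C(N+q^2)}$.

On this set, the covariance of $\operatorname{vec}Y$ given $(d,\Sigma)$ is $I_q\otimes XDX^T+\Sigma\otimes I_n=I+H$, where
$$\|H\|=o(1),\qquad\|H\|_F^2\lesssim qn^2/k+n/q\lesssim N.$$
The log-likelihood ratio against the truth has mean at least $-CN$ and variance at most $CN$. By Jensen's and Chebyshev's inequalities, the marginal likelihood ratio is at least $e^{-C(N+q^2)}=e^{-o(q^2\log q)}$.

The prior probability of $\lambda_{\min}(\Sigma)\ge q^{-1/2}$ is at most $\Pr(\chi^2_{\nu q}\le q^{3/2})\le(e\sqrt q/\nu)^{\nu q/2}$. By Fubini's theorem and Markov's inequality, its posterior probability tends to zero. ∎

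### Lemmas

**Lemma 1.** *Let $(O_1,O_2)$ be orthogonal, with $O_1$ spanning the columns of $X_{S_0}$. Let tildes refer to the null problem with data $O_2^TY=O_2^TE$, design $O_2^TX_{S_0^c}$ and scales $\tilde d=d_{S_0^c}$. Then $W=O_2\tilde WO_2^T+W_1$, where $W_1\succeq0$ has rank $s_0$. With $R=Y^TW_1Y$, for all sets $\mathcal A$ and all $u\ge0$,*
$$\Pi(\tilde d\in\mathcal A,\ \operatorname{tr}R\ge u\mid Y)\le e^{Cn\epsilon_n^2}\Big(1+\frac u{2n}\Big)^{-n/2}\frac{\tilde Z(\mathcal A)}{\tilde Z(\mathcal B)}.$$
*If $X$ is standard Gaussian, so is the reduced design.*

*Proof.* Block inversion gives $W_1=FV_1^{-1}F^T$. Here $F=O_1-O_2\tilde WO_2^TVO_1$ does not depend on $d_{S_0}$, and the Schur complement satisfies $V_1\succeq I+O_1^TX_{S_0}D_{S_0}X_{S_0}^TO_1$. With $G=\Phi+\tilde Y^T\tilde W\tilde Y$,
$$m(d)=\tilde m(\tilde d)\,|G|^{-s_0/2}\,|V_1|^{-q/2}\,|I+G^{-1}R|^{-(n+\nu)/2}.$$
Since $n^{-C}I\preceq G\preceq2nI$, this is at most $e^{Cn\epsilon_n^2}(1+\operatorname{tr}R/2n)^{-n/2}\tilde m(\tilde d)$.

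If $\tilde d\in\mathcal B$, then $\|F^TY\|_F\le n^C$. Restrict the scales in $S_0$ to $[n^{C'},2n^{C'}]$ with $C'$ large. Then $\operatorname{tr}(G^{-1}R)\le1/n$ and $\|V_1\|\le n^{C''}$, so $m(d)\ge e^{-Cn\epsilon_n^2}\tilde m(\tilde d)$. The restriction has prior probability at least $p^{-2\alpha s_0}\ge e^{-n\epsilon_n^2}$. Integrating both bounds proves the inequality. The last assertion follows by conditioning on $X_{S_0}$. ∎

The remaining lemmas concern the null problem.

**Lemma 2.** *(a) We have $\pi(d_j>\delta)\le p^{-\alpha+o(1)}$ and $\int_{[0]}e^{T/\delta}m\,d\pi\le2m(0)$. There is a sequence $\alpha'\to\alpha$ such that*
$$\int_{[d]}e^{T/\delta}m\,d\pi\le e^{-\alpha'L(d)}m(d)\qquad(d\in\mathcal N).$$
*(b) Suppose $d$ has $k\le n^2$ nonzero entries, each at least $n^{-3}$, with sum at most $1/\rho$. Then $Z(\mathcal B)\ge\frac12p^{-(\alpha+o(1))k}m(d)/m(0)$. In particular, $Z(\mathcal B)\ge1/2$.*

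*Proof.* For any $Y$,
$$\partial_j\log m=-\frac q2x_j^TWx_j+\frac{n+\nu}2x_j^TWY(\Phi+Y^TWY)^{-1}Y^TWx_j.$$
The second quadratic form is at most the first, so
$$|\partial_j\log m|\le n\,x_j^TWx_j\le n\min(3n,1/d_j).\tag{17}$$
Rounding therefore changes $\log m$ by at most $T/\delta+n\delta k$, where $k$ is the number of entries above $\delta$.

For $b<a\wedge1$ we have $\mathbb E(d_j\wedge1)\le\tau_n^b\,\mathbb E\xi^b$. As $\alpha>a\vee1$, this gives $\mathbb E(d_j\wedge1)\le p^{-1-c}$. Consequently $\pi(\sum_jd_j\le\delta)\to1$, and any product of at most $p$ factors $\mathbb E[e^{2d_j/\delta};d_j\le\delta]$ is at most 2.

The $l$th grid interval has prior mass at most
$$p^{-\alpha+o(1)}e^{-a(l-1)\delta/2}\le(2npl^2)^{-\alpha+o(1)},$$
uniformly in $l$, because $\log n\prec\log p$. This proves (a).

For (b), let each nonzero coordinate range over $[d_j,d_je^\delta]$, which has mass $p^{-\alpha+o(1)}$. Let the other coordinates sum to at most $\delta$, and apply (17). ∎

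**Lemma 3.** *Uniformly in $V$, with expectation over $U$,*
$$\log\mathbb EA^\theta\le-(1-o(1))\,\sigma^2q\Delta/4.$$

*Proof.* For $r=\theta n/2$, the multivariate gamma integral [10] states that
$$|G|^{-r}\propto\int_{\Omega\succ0} e^{-\operatorname{tr}(G\Omega)/2}|\Omega|^r\mu(d\Omega),\qquad\mu(d\Omega)=|\Omega|^{-(q+1)/2}d\Omega.$$
Apply it to $G=Y^T(\kappa V)^{-1}Y$, take Gaussian expectations, and use the independence of $U$ and $Y^TY$. Write the eigenvalues of $\Omega$ as $\frac\theta{1-\theta}e^{-z_l}$. Since $A$ is unchanged by rescaling $V$, and equals one at $V=I$, we obtain
$$\mathbb EA^\theta=\frac1{\mathcal I(n)}\int\exp\Big\{-\frac12\sum_{l=1}^qJ(z_l)\Big\}\mu(d\Omega),\qquad J(z)=\sum_i\psi(y_i+z).\tag{18}$$
Here, by the matrix beta integral [10],
$$\mathcal I(u)=\int e^{-\frac u2\sum_l\psi(z_l)}\mu(d\Omega)=\{\theta^\theta(1-\theta)^{1-\theta}\}^{-uq/2}\,\frac{\Gamma_q(\theta u/2)\Gamma_q((1-\theta)u/2)}{\Gamma_q(u/2)}.$$
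From $(\log\Gamma)'(x)=\log x+O(1/x)$ we get $|(\log\mathcal I)'(u)|\le Cq^2/u$ whenever $u\succ q$.

Direct calculation gives
$$\psi(y+z)-\psi(y)-\psi(z)=\log(1+w),\qquad w=\psi'(y)\psi'(z)/\sigma^2.$$
We claim that $w-\log(1+w)\le C\psi(y)\psi(z)$. Note that $|\log(1+w)|\le2(|y|\wedge|z|)$. If $|y|\wedge|z|\le1$, the left side of the claim is at most $Cw^2$, and $\psi'^2\le C\psi$. Otherwise it is at most $C|y||z|$. The claim holds in both cases.

Summing over $i$ and using $\sum_i\psi'(y_i)=0$ gives
$$J(z)\ge J(0)+\{n-C_2J(0)\}\psi(z).$$
If $J(0)\le n/(2C_2)$, (18) yields $\log\mathbb EA^\theta\le-\frac q2J(0)(1-Cq/n)$.

For larger $J(0)$, use $\psi(z)\le C\{\psi(y)+\psi(y+z)\}$ and $J(0)\le J(z)$ to get $n\psi(z)\le CJ(z)$. Thus $J(z)\ge(1-\eta)J(0)+c\eta n\psi(z)$ for each fixed $\eta\in(0,1)$. Now (18) gives
$$\log\mathbb EA^\theta\le-(1-\eta)qJ(0)/2+C_\eta q^2,$$
and $q^2\prec qJ(0)$. Since $J(0)=\sigma^2\Delta/2$, the lemma follows. ∎

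**Lemma 4.** *For a standard Gaussian design, simultaneously for all $d\in\mathcal N$ and with $k=L(d)/\log p$,*
$$\Delta+k\beta^2\ge(1-o(1))\,2\beta n(1-\kappa).$$

*Proof.* We may assume $\Delta\le2\beta n$ and $k\le2n/\beta$. The number of nonzero $d_j$ is at most $k$. Round $\kappa$ to a number $\kappa'$ of the form $e^{-l\delta}$. Since $1\le1/\kappa\le1+3n\sum_jd_j$, there are at most $e^{L(d)}$ possible values.

Put $t_j=n\kappa'd_j$. Call column $j$ large if $t_j>16$, and small if $0<t_j\le16$. Let $r$ be the number of large columns, let $V'$ be $V$ with those columns removed, and let $t=\sum_{\text{small}}t_j$.

*Step 1: $r\le C\Delta$.* For a set of $r'\le n/100$ columns with singular values $s_i$, the function $\{\sum_i(s_i-\sqrt n)^2\}^{1/2}$ is 1-Lipschitz. Its mean square is at most $\mathbb E\sum_i(s_i^2-n)^2/n=r'(r'+1)$. By Gaussian concentration and a union bound, its square is below $r'n/8$ for all such sets. At least $r'/2$ of the singular values are therefore at least $\sqrt n/2$.

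Apply this to $r'=r\wedge\lfloor n/100\rfloor$ large columns. Then $\kappa'V$ has at least $r'/2$ eigenvalues above 4, so $r'\le C\Delta$. Since $\Delta\prec n$, we have $r'=r$.

*Step 2: A lower bound for $t$.* All columns satisfy $\|x_j\|^2\sim n$. Interlacing, (10) and $|y|\le1+C\psi(y)$ give
$$(1+o(1))t=\kappa\operatorname{tr}(V'-I)\ge\sum_{i>r}(e^{y_i}-\kappa)\ge(n-r)(1-\kappa)+\sum_{i>r}y_i\ge n(1-\kappa)-C\Delta.$$

*Step 3: Passing to an expectation.* Fix a small $\eta>0$. Let $\phi(v)=\min\{4(\sqrt v-1)^2,\eta^2\}$ and $F^2=\operatorname{tr}\phi(\kappa'V')$. The function $\phi$ has total variation $2\eta^2$, and $\phi(e^y)\le(1+C\eta)2\psi(y)/\sigma^2$. Interlacing and Step 1 give
$$F^2\le(1+C\eta)\Delta+Cn\delta.$$

For fixed $(d,\kappa')$, the square roots of the eigenvalues of $\kappa'V'$ are the singular values of $[\sqrt{\kappa'}I,\ (\sqrt{t_j/n}\,x_j)_{\text{small}}]$. By Mirsky's inequality, $F$ is an $8/\sqrt n$-Lipschitz function of $X$. Hence $(\mathbb EF^2)^{1/2}\le F+C\sqrt{L/n}$ except with probability $e^{-2L}$. By (9), this holds for all pairs $(d,\kappa')$ at once. Since $L/n\prec k\beta^2$,
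$$\mathbb EF^2\le(1+C\eta)\Delta+o(k\beta^2)\prec n,$$
where the expectation is taken with $(d,\kappa')$ held fixed.

*Step 4: An upper bound for $t$.* Keep $(d,\kappa')$ fixed, and put
$$H=\kappa'V'-I,\qquad\Theta=\frac1n\sum_{\text{small}}(x_jx_j^T-I).$$
Then $\mathbb E\operatorname{tr}(H\Theta)=(1+1/n)t$ and $\mathbb E\|\Theta\|_F^2\le(1+1/n)k$. By (6), outside an event of probability $4e^{-n}$,
$$\|H-(t/n+\kappa'-1)I\|\le C(1+\sqrt{t/n}),\qquad\beta\|\Theta\|\le C\beta(1+\sqrt{k/n})=o(1).$$
If $t/n$ exceeded a large constant, we would have $H\succeq I$ there. This would give $\mathbb EF^2\ge n\eta^2/2$, contrary to Step 3. So $t\le Cn$, and $\|H\|\le C$ outside the exceptional event.

Split $H$ spectrally according to whether $\phi<\eta^2$. The first part has squared Frobenius norm at most $(1+\eta)F^2$, and the second has rank at most $F^2/\eta^2$. Consequently
$$2\beta\operatorname{tr}(H\Theta)\le(1+\eta+o(1))F^2+\beta^2\|\Theta\|_F^2.$$
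By the Cauchy–Schwarz inequality, the exceptional event contributes at most $n^Ce^{-n/2}$ to the expectation. Thus $2\beta t\le(1+C\eta)(\mathbb EF^2+k\beta^2)$. Combine this with Steps 2 and 3, and let $\eta\downarrow0$. ∎

**Lemma 5.** *There are data-dependent weights $w_d>0$ with $\sum_{\mathcal N}w_d\le1$, and costs $\mathcal C=\mathcal C(d)$, such that for all $d\in\mathcal N$,*
$$\int_{[d]}e^{T/\delta}m\,d\pi\le w_d\,e^{\mathcal G-\mathcal C}m(0),\qquad L+q\Delta+|\log A|\le C\mathcal C.\tag{19}$$
*For a standard Gaussian design, also $\mathcal C\ge(1-o(1))N(1-\kappa)$.*

*Proof.* Let $u_d=e^{-L}A^\theta/\mathbb E(A^\theta\mid X)$ and $w_d=u_d+e^{-L}$. By (9) and Markov's inequality, $\sum w_d\le1$. Define
$$\mathcal C=\alpha'L-\log(A/w_d).$$
The first bound in (19) is then Lemma 2(a).

Since $u_d^{1/\theta}\le w_d$, Lemma 3 gives $\log(A/w_d)\le L/\theta-(1-o(1))(1-\theta)q\Delta/4$. As $1/\theta=\alpha\theta$,
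$$\mathcal C\ge(1-o(1))(1-\theta)(\alpha L+q\Delta/4).$$
Together with $-L\le\log w_d\le0$, this proves the second bound.

Finally, $\alpha L+q\Delta/4=\frac q4(\Delta+k\beta^2)$ with $k=L/\log p$, and $(1-\theta)q\beta n/2=N$. The last assertion follows from Lemma 4. ∎

**Lemma 6.** *Let $P$ be a fixed projection of rank $r\le(1-c)n$. With probability at least $1-e^{-t}$,*
$$-\log|U^T(I-P)U|\le C(qr+t)/n.$$

*Proof.* For $r\ge1$ the determinant has Wilks' distribution, that of a product of independent $\mathrm{Beta}((n-r-l+1)/2,r/2)$ variables, $l=1,\dots,q$. Since $(\log\Gamma)''(x)\le2/x$ for $x\ge1$, the moment of order $-cn/4$ of each factor is at most $e^{Cr}$. Apply Markov's inequality. ∎

**Lemma 7.** *Let $\kappa_0=\rho/(K_0\ell)$, where the constant $K_0\ge2$ is so large that $\kappa_0\le1/2$ and $g(\kappa_0)\le0$. Fix $C_1>0$.*

*(a) For all $d$, $\ \mathcal G\le\frac{\nu q}2\{\log(1/\rho)+C\}\le CQ$.*

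*(b) Uniformly over $d\in\mathcal N$ with $\mathcal C\le C_1Q$, the eigenvalues $\mu_l$ of $M$ satisfy $\sum_l|\log(\mu_l/\kappa)|=o(q)$.*

*(c) Uniformly over the same $d$,*
$$\mathcal G\le\frac{\nu q}2g(\kappa\vee\kappa_0)+o\{Q(1-\kappa)+\mathcal C\}.$$

*Proof.* (a) Let $s=\lambda_{\min}(\Psi)\simeq\rho\nu/n$. Then $|I+\Psi M^{-1}|\ge\prod_l(1+s/\mu_l)$ and $n\log|I+\Psi|\le C\nu q$. The function $-\nu\log\mu-(n+\nu)\log(1+s/\mu)$ is maximal at $\mu=ns/\nu\simeq\rho$. Substitution in (8) gives (a).

(b) By (8), (10) and (19),
$$\log|M/\kappa|=O(\mathcal C/n)=o(q).\tag{20}$$
Fix $\eta>0$, and let $P$ be the spectral projection of $V$ onto $\{i:y_i>\eta\}$. Its rank is at most $C_\eta\Delta\prec n$, and $M/\kappa\succeq e^{-\eta}U^T(I-P)U$. Lemma 6 with $t=L$, together with (9), gives
$$\sum_l\{\log(\kappa/\mu_l)\}_+\le\eta q+C_\eta(q\Delta+L)/n=\eta q+o(q).$$
As $\eta$ is arbitrary, this and (20) prove (b).

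(c) By (20), $-\frac\nu2\log|M|=-\frac{\nu q}2\log\kappa+o(\mathcal C)$. Fix a small $\eta>0$.

Suppose first that $\kappa\le1-\eta$. By (b), $M^{-1}\succeq(1-o(1))P'/\kappa$ for a projection $P'$ of rank $q-o(q)$. The eigenvalues of $\Psi$ are of one order, so interlacing gives $\log|I+\Psi M^{-1}|\ge(1-o(1))\log|I+\Psi/\kappa|$. Therefore
$$\mathcal G\le-\frac{\nu q}2\log\kappa-(1-o(1))\frac n2\log|I+\Psi/\kappa|+\frac{\rho\nu q}2+o(Q).$$
Since $\|\Psi\|/\kappa_0\lesssim\nu\ell/n\to0$, the right side equals $\frac{\nu q}2g(\kappa)+o(Q)$ for $\kappa\ge\kappa_0$. On $(0,\kappa_0]$ it is increasing, because its derivative in $\log\kappa$ is at least $\frac{\nu q}2\{(1-o(1))K_0\ell-1\}$. This settles the first case.

Suppose next that $\kappa>1-\eta$. We use $M^{-1}-I\succeq I-M\succeq0$, $\|\Psi\|\to0$, (F1) and the bounded condition number of $\Phi$ to obtain
$$\log\frac{|I+\Psi M^{-1}|}{|I+\Psi|}\ge(1-o(1))\operatorname{tr}\{\Psi(I-M)\}\ge\frac{1-o(1)}{n^2}\operatorname{tr}\{\Phi Y^T(I-W)Y\}.$$
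By (F2) and (9), the last trace is at least $(1-\eta)\operatorname{tr}\Phi\operatorname{tr}(I-W)-\|\Phi\|L/\eta$ for every $d\in\mathcal N$.

Here $y_i\ge\log\kappa\ge-1$, so $e^{-y_i}\le1-y_i+C\psi(y_i)$. By (10), $\operatorname{tr}(I-W)\ge n(1-\kappa)-C\Delta$. Since $\operatorname{tr}\Phi=\rho\nu q$ and $\|\Phi\|\prec n$, we conclude that
$$\mathcal G\le\frac{\nu q}2\{-\log\kappa-(1-2\eta)\rho(1-\kappa)\}+o(\mathcal C)\le\frac{\nu q}2g(\kappa)+C\eta Q(1-\kappa)+o(\mathcal C).$$
Letting $\eta\downarrow0$ completes the proof. ∎
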